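\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\acc{{\rm acc}}
\def\eff{{\rm eff}}
\def\Tr{T_{\rm rev}}
\def\Tn{T_{\rm non}}

\begin{document}

\begin{center}
\Large\bf
A Sharp Bound on the Speed-Up from

Non-Reversible Tempering for Arbitrary Targets
\end{center}

\centerline{(Claude. Autonomous unpublished manuscript)}

\section{Introduction}

When a target density has several well-separated modes, Markov chain Monte
Carlo (MCMC) is often run along a ladder of temperatures, by simulated
tempering (ST) \cite{marinari} or parallel tempering (PT) \cite{geyer}.
Each has a standard non-reversible version \cite{okabe,sakai,syed,biron},
in which a particle keeps its direction along the ladder until a move is
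rejected, as in the lifted walk of \cite{DHN}. On a fixed fine ladder,
this version can be faster by an arbitrarily large factor \cite{syed}.
But the reversible algorithm would do better on a coarser ladder, so a fair
comparison should tune the two separately.

Roberts and Rosenthal \cite{RR} made that comparison, and found a speed-up
of 42\%. They assumed immediate mixing at each temperature, a target of
i.i.d.\ product form, and dimension tending to infinity, so that the
acceptance rate is an explicit Gaussian function of the spacing
\cite{atchade}. Their optimal non-reversible acceptance rate 0.387 also
arises for high-dimensional oscillators in \cite{predescu}; see also
\cite{lingenheil}. For general targets, Syed et al.~\cite{syed} computed
round-trip times and showed that the non-reversible version is never
slower, and \cite{biron} gives related formulae for ST. General results
on lifting \cite{CLP,eberle} leave room for a square-root acceleration.
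We know of no earlier constant bound on the optimally tuned speed-up which
applies to all targets.

In this paper, we remove the product assumption and the high-dimensional
limit, and keep only the assumption of immediate local mixing. For every
target, every dimension and every path of intermediate distributions, we
prove that the optimally tuned speed-up of ST is less than an explicit
constant $\kappa_1\doteq 2.35$. This is sharp: the possible speed-ups are
exactly the numbers in $[1,\kappa_1)$. The figure of 42\% is not an upper
bound even for ordinary powers of a density, which can give 118\%. For PT
we prove the bound $\kappa_2\doteq2.67$, which we do not claim is sharp.

We begin (Section~\ref{sec-chain}) with the Markov chain followed by the
temperature index, and show (Theorem~\ref{thinthm}) that any ladder can be
thinned to a competitive reversible ladder, provided that acceptance rates
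obey a kind of triangle inequality. We establish such inequalities
(Section~\ref{sec-three}), and deduce (Section~\ref{sec-temper}) the
universal bounds (Theorem~\ref{mainthm}). We also show that PT with powers
of a density always gains at least about 12.5\% on hard problems
(Theorem~\ref{lowerthm}), and that PT gains at most a factor of 5 even with
unlimited free processors (Theorem~\ref{freethm}). Examples
(Section~\ref{sec-ex}) prove sharpness, and show that the local mixing
assumption cannot be dropped.

\section{An Inhomogeneous Double-Birth-Death Chain}
\label{sec-chain}

Consider levels $0,1,\ldots,N$, with $N\ge1$. Let the gap between levels
$i-1$ and $i$ have acceptance rate $a_i\in(0,1]$, rejection rate
$r_i=1-a_i$, and {\it odds} $e_i=r_i/a_i$. Put $a_0=a_{N+1}=0$. The
reversible chain moves from $i$ to $i+1$ with probability $a_{i+1}/2$, to
$i-1$ with probability $a_i/2$, and otherwise stays still. The
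non-reversible chain moves from $(i,+)$ to $(i+1,+)$ with probability
$a_{i+1}$, and otherwise to $(i,-)$. It moves from $(i,-)$ to $(i-1,-)$
with probability $a_i$, and otherwise to $(i,+)$.

The long-run mean times per round trip, from level $0$ to level $N$ and
back, are
\begin{equation}\label{times}
\Tr \ =\ 2(N+1)\sum_{i=1}^N \frac1{a_i}\,,
\qquad
\Tn \ =\ 2(N+1)\Big(1+\sum_{i=1}^N e_i\Big)\,.
\end{equation}
This is \cite[Theorem~1]{syed}, where the first formula is credited to
\cite{nadler}. We recall why it holds. Both chains have uniform stationary
distributions, so excursions from $0$ and from $(0,-)$ have mean lengths
$N+1$ and $2(N+1)$. By gambler's ruin, a reversible excursion reaches level
$N$ with probability $1/(2\sum 1/a_i)$. In the non-reversible case, let $g$
be the probability of hitting $(N,+)$ before $(0,-)$. The one-step
equations show that $c=g(i,+)-g(i,-)$ does not depend on $i$, and that
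$g(i,+)-g(i-1,+)=c\,e_i$. So an excursion reaches level $N$ with
probability $c=1/(1+\sum e_i)$.

We set both times to $\infty$ if some gap has $a_i=0$. Since
$1/a_i=1+e_i$, we always have $\Tn\le\Tr$.

Now suppose that a rate $\acc(i,j)\in[0,1]$ is given for every pair of
levels $i<j$, with $a_i=\acc(i-1,i)$. A {\it sub-ladder} is a subset of the
levels which contains $0$ and $N$. It has its own gaps, and its own times
\eqref{times}. For $p\in\{1,2\}$, consider the following condition: if
$i<j<k$, and $a=\acc(i,j)$ and $b=\acc(j,k)$ are positive, then
\begin{equation}\label{triangle}
\acc(i,k)\ \ge\ ab\left[\frac{(a+b-1)_+}{ab}\right]^p .
\end{equation}

To define our constants, let
$$
H_1(x)=\frac{2x^2}{1-x}\,,\qquad H_2(x)=\frac1{(1-x)^2}-1-2x\,,
\qquad 0\le x<1\,.
$$
Each $H_p$ is an increasing convex bijection onto $[0,\infty)$. Write $h_p$
for its inverse, and put $H_p(x)=\infty$ for $x\ge1$. Let
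$\theta_p\in(0,1)$ solve
\begin{equation}\label{theta}
\theta\ =\ 2\int_{1/2}^1 h_p\Big(1+\frac{1+\theta}{u^2}\Big)\,du\,,
\end{equation}
and let $\kappa_p=1+1/\theta_p$. The right side of \eqref{theta} is
continuous and concave in $\theta\in[0,1]$, with values in $(0,1)$, so there
is exactly one solution. Numerically,
$$
\theta_1\doteq0.740,\quad \kappa_1\doteq2.35,\qquad
\theta_2\doteq0.598,\quad \kappa_2\doteq2.67\,.
$$
These decimal values are not used in any proof. Our key result, whose proof
is deferred to Section~\ref{sec-proof}, is:

\begin{theorem}\label{thinthm}
If a ladder satisfies \eqref{triangle} and has non-reversible round-trip
time $T<\infty$, then one of its sub-ladders has reversible round-trip time
less than $\kappa_p\,T$.
\end{theorem}

Note that $N$ need not be large, and that the $a_i$ may vary arbitrarily
from one gap to the next.

\section{Acceptance Rates at Three Temperatures}
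\label{sec-three}

Let $f$ and $g$ be probability densities with respect to any
$\sigma$-finite measure. For ST with equal level probabilities, and for PT,
the stationary acceptance rates between levels with these densities are
\begin{align*}
\acc_{\rm ST}(f,g)&=\int\min\{f(x),g(x)\}\,dx\,,\\
\acc_{\rm PT}(f,g)&=\iint\min\{f(x)g(y),\,f(y)g(x)\}\,dx\,dy\,.
\end{align*}
A {\it geometric path} is a family $\pi_\beta\propto w\,e^{-\beta V}$, with
$w\ge0$, $V$ real-valued, and $\beta$ in a compact interval. This includes
the usual powers $\pi_\beta\propto\pi^\beta$.

\begin{proposition}\label{threeprop}
For any densities $f_1,f_2,f_3$, let $a=\acc(f_1,f_2)$, $b=\acc(f_2,f_3)$
and $c=\acc(f_1,f_3)$. Then:
\hfil\break {\bf (i)} For ST, $c\ge a+b-1$, so \eqref{triangle} holds with
$p=1$.
\hfil\break {\bf (ii)} For PT, $\sqrt{abc}\ge a+b-1$, so \eqref{triangle}
holds with $p=2$. Also $2-c\le(2-a)(2-b)$.
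\hfil\break {\bf (iii)} For PT, if $f_1,f_2,f_3$ lie in this order on a
geometric path, then $c\le ab$.
\end{proposition}

\begin{proof}
Part (i) is the triangle inequality for total variation distance.

For (ii), let $X,Y$ be i.i.d.\ with density $f_2$, and let
$\phi=f_1/f_2$ and $\psi=f_3/f_2$. For $u,v>0$, put
$$
A_u=\P[\phi(X)>u],\quad B_v=\P[\psi(X)>v],\quad
C_{uv}=\P[\phi(X)>u,\ \psi(X)>v].
$$
Then $a=\E\min\{\phi(X),\phi(Y)\}=\int A_u^2\,du$, and likewise
$b=\int B_v^2\,dv$. Restricting the integral for $c$ to the support of
$f_2$,
\begin{align}
c\ &\ge\ \E\min\{\phi(X)\psi(Y),\,\phi(Y)\psi(X)\}\notag\\
&\ge\ \E\big[\min\{\phi(X),\phi(Y)\}\,\min\{\psi(X),\psi(Y)\}\big]
\ =\ \iint C_{uv}^2\,du\,dv\,.\label{layer}
\end{align}
Let $\alpha=\int A_u\,du=\E\,\phi(X)\in[a,1]$, and
$\gamma=\int B_v\,dv\in[b,1]$. Since $C_{uv}\ge A_u+B_v-1$, the
Cauchy--Schwarz inequality gives
$$
\sqrt{abc}\ \ge\ \iint A_uB_vC_{uv}\,du\,dv
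\ \ge\ a\gamma+\alpha b-\alpha\gamma\ =\ ab-(\alpha-a)(\gamma-b)\,.
$$
This is at least $ab-(1-a)(1-b)=a+b-1$, as claimed. Next, with $z=a+b-1$
and $z'=(1-a)(1-b)$, the last claim of (ii) says that $c\ge z-z'$. This is
trivial if $z\le0$. Otherwise $c\ge z^2/(ab)=z^2/(z+z')\ge z-z'$.

For (iii), the three densities have the same support, and $\phi$ and $\psi$
are monotone functions of $V$ in opposite directions. So both inequalities
in \eqref{layer} are equalities, and $C_{uv}=(A_u+B_v-1)_+\le A_uB_v$.
Hence $c\le ab$.
\end{proof}

\section{Application to Tempering Algorithms}
\label{sec-temper}

By a {\it path} we mean any family of densities $\{\pi_t\}$, indexed by a
compact interval, which is continuous in total variation. Geometric paths
are the usual choice, but others are also used \cite{paths}. A {\it ladder}
is a finite set of indices which includes both endpoints.

As in \cite{RR}, we give the levels of ST equal probabilities, and we
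assume that local mixing is immediate: between temperature moves, each
particle is redrawn from the density at its current level. (On a geometric
path it is enough that the value of $V$ be redrawn, which is the Efficient
Local Exploration assumption of \cite{syed}.) The level of a particle then
follows the chains of Section~\ref{sec-chain}, with the rates of
Section~\ref{sec-three}; see \cite[Proposition~4.2]{biron} and
\cite[Section~3.4]{syed}. For PT, the reversible version chooses between
even and odd swaps at random, and the non-reversible version alternates
them.

PT makes $N+1$ local updates per iteration, but it also has $N+1$ particles
making round trips. So for both algorithms, \eqref{times} is the number of
local updates spent per round trip. Let $\Tr^*$ and $\Tn^*$ be the minima
over all ladders, and define the {\it speed-up} to be
$$
S\ =\ \Tr^*\,/\,\Tn^*\,.
$$
These minima are finite and attained. Indeed, a fine enough ladder has
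finite times. Both times are at least $2(N+1)$, so only finitely many $N$
compete. For fixed $N$, if repeated levels are allowed, they are continuous
maps from a compact set to $(0,\infty]$, and deleting a repeated level only
reduces them.

This agrees with the efficiency measure of \cite{RR}. If a range of length
$\Lambda$ is cut into gaps of length $\ell$, each with acceptance rate $a$,
then the times \eqref{times} are asymptotic to $2\Lambda^2/\eff$ as
$\Lambda\to\infty$, where $\eff=\ell^2a$ and $\eff=\ell^2a/(1-a)$
respectively. Taking $a=2\Phi(-c\ell/2)$, with $\Phi$ the standard normal
distribution function, and optimising each over $\ell$, gives their ratio
$1.42$. In general, we have:

\begin{theorem}\label{mainthm}
Consider any path, on any state space, with immediate local mixing.
\hfil\break {\bf (i)} For ST, $1\le S<\kappa_1\doteq2.35$. Conversely,
every number in $[1,\kappa_1)$ is the speed-up of some path.
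\hfil\break {\bf (ii)} For PT, $1\le S<\kappa_2\doteq2.67$. The supremum of
$S$ over all paths is at least $9/5$.
\hfil\break {\bf (iii)} For ST with $\pi_\beta\propto\pi^\beta$,
$0\le\beta\le1$, the supremum of $S$ over monotone densities $\pi$ on
$[0,1]$ is at least $(7+\sqrt{37})/6\doteq2.18$.
\end{theorem}

\begin{proof}
We have $S\ge1$ because $\Tn\le\Tr$ on each ladder, as observed in
\cite{syed}. By Proposition~\ref{threeprop}, Theorem~\ref{thinthm} applies
to a ladder attaining $\Tn^*$, and this gives both upper bounds. The
remaining claims are proved by the examples in Sections~\ref{sec-windows}
and~\ref{sec-powers}.
\end{proof}

For PT on geometric paths, some gain is also guaranteed, whatever the
target, once the problem is hard enough:

\begin{theorem}\label{lowerthm}
For PT on any geometric path,
$\Tn^*\le\frac89\,\Tr^*+\frac23\sqrt{\Tr^*}$. Hence $\liminf S\ge9/8$ along
any sequence of such problems with $\Tr^*\to\infty$.
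\end{theorem}

\begin{proof}
Take a ladder attaining $T=\Tr^*$, and let $s$ be the average of its $N$
values $1/a_i$, so that $T=2N(N+1)s$. If $s\le9$, then the same ladder has
$$
\Tn\ =\ T\Big(1-\frac{N-1}{Ns}\Big)\ \le\ \frac89\,T+\frac{T}{9N}\,,
$$
and the claim follows because $T\le36N^2$.

If $s>9$, use continuity to split each gap into two gaps with equal
acceptance rates. By Proposition~\ref{threeprop}(iii), these rates are at
least $\sqrt{a_i}$. Since $\sum a_i^{-1/2}\le N\sqrt s$, the new ladder has
\begin{align*}
\Tn\ &\le\ 2(2N+1)\big(1+2N(\sqrt s-1)\big)\\
&=\ 8N(N+1)(\sqrt s-1)-2(2N\sqrt s-4N-1)
\ \le\ \frac{4(\sqrt s-1)}{s}\,T\ \le\ \frac89\,T\,.\qedhere
\end{align*}
\end{proof}

So far we have charged for every local update. If instead each particle has
its own free processor, as in \cite{syed}, then the relevant quantity is
$\tau=(N+1)/T$, the number of round trips per iteration. As the ladder is
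refined, $\tau_{\rm non}/\tau_{\rm rev}$ diverges \cite[Theorem~3]{syed}.
Under separate tuning, however, it stays bounded:

\begin{theorem}\label{freethm}
For PT on any path, $\sup\tau_{\rm non}\le5\,\sup\tau_{\rm rev}$, where
both suprema are over all ladders.
\end{theorem}

\begin{proof}
By \eqref{times}, it suffices to show that every ladder has a sub-ladder
whose {\it cost}, meaning the sum of its reciprocal acceptance rates, is at
most $1+5\sum e_i$. Give gap $i$ the length $d_i=\log(1+r_i)\le e_i$, and
let $b=\log(3/2)$. Group the gaps into blocks, from left to right. A gap
with $r_i>1/2$ is a block by itself, with cost $1+e_i$. Every other block,
called {\it ordinary}, is extended for as long as its total length stays at
most $b$. The ends of the blocks form our sub-ladder.

By Proposition~\ref{threeprop}(ii), an ordinary block of length $x$ costs
at most $1/(2-\exp x)$. Write this as $5x+F(x)$. The function $F$ is convex
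on $[0,b]$, with $F(0)=1$ and $F(b)=2-5b<0$, so $F\le1$. Suppose that the
block is followed by a gap with rejection rate $r\le1/2$, length $d$ and
odds $e$. Then $b-d<x\le b$. Now $d\le r-r^2/2+r^3/3$ and
$e\ge r+r^2+r^3$, so $10d-5e\le5r(1-2r)\le 6r/(1+4r)$. Therefore
$$
F(b-d)\ =\ F(b)+5d-\frac{6r}{1+4r}\ \le\ 5(e-d)\,,
$$
and by convexity $F(x)\le5(e-d)$.

Charge each term $F(x)$ to the gap which follows its block. A gap with
$r_i\le1/2$ then pays at most $5d_i+5(e_i-d_i)=5e_i$. A gap with $r_i>1/2$
pays at most $(1+e_i)+1\le5e_i$. The last block leaves at most $1$ unpaid.
\end{proof}

\section{Examples}
\label{sec-ex}

\subsection{Sliding Windows}
\label{sec-windows}

We first note that it suffices to construct finite families.

\begin{lemma}\label{embedlemma}
Let $\mu_0,\ldots,\mu_N$ be distributions with positive adjacent acceptance
rates. For either algorithm, there is a path whose $\Tr^*$ and $\Tn^*$
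equal the corresponding minima over sub-ladders of $\mu_0,\ldots,\mu_N$.
\end{lemma}

\begin{proof}
Take an integer $L$ larger than both minima. Add new atoms $z_{k,l}$ to the
state space, for $1\le k\le N$ and $1\le l\le L$. Join $\mu_{k-1}$ to
$\mu_k$ by interpolating linearly through the point masses at
$z_{k,1},\ldots,z_{k,L}$ in turn. Consider a ladder on this path with
positive acceptance rates.

Suppose that one of its levels is supported on
$\{z_{k,1},\ldots,z_{k,L}\}$. Then each $z_{k,l}$ has positive mass at some
level, for otherwise the gap which steps over the point mass at $z_{k,l}$
would join distributions with disjoint supports. So there are at least
$L/2$ levels, and both times are at least $L$.

Otherwise, each level has the form $(1-s)\mu_k+s\delta_z$ with $s<1$ and
$z\in\{z_{k,L},z_{k+1,1}\}$, and we label it $k$. The labels are
non-decreasing. Levels with labels $k\ne k'$ share no new atom, so their
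acceptance rate is at most $\acc(\mu_k,\mu_{k'})$. Hence the sub-ladder of
distinct labels has round-trip times which are no larger.
\end{proof}

Now let $\mu_i$ be uniform on $[t_i,t_i+1]$, where $t_i=r_1+\cdots+r_i$.
For $i<j$, we have $\acc_{\rm ST}(\mu_i,\mu_j)=(1-t_j+t_i)_+$. Put
$K=1+\theta_1$ and $\xi(u)=h_1(1+K/u^2)$, and choose the $r_i$ so that
$$
e_i\ =\ \xi\big(1-i/(2N)\big)\,,\qquad 1\le i\le N\,.
$$
The $e_i$ are increasing, and $\sum e_i=\theta_1N+O(1)$ by \eqref{theta}.
So the full ladder has $\Tn=2\theta_1N^2+O(N)$ and $\sum1/a_i=KN+O(1)$.

By Lemma~\ref{hlemma}(ii) below, $e_i\ge h_1(8/3)=2/3$, so
$2/5\le r_i<1/2$. A sub-ladder with finite times therefore cannot omit two
consecutive levels. Omitting level $i$ raises the sum of reciprocal
acceptance rates by
$$
\frac1{1-r_i-r_{i+1}}-\frac1{1-r_i}-\frac1{1-r_{i+1}}\,.
$$
This is increasing in $r_{i+1}$, so it is at least its value at
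$r_{i+1}=r_i$, which is $H_1(e_i)-1=K/(1-i/(2N))^2$. Suppose that $k$
levels are omitted, and let $u=1-k/N\ge1/2$. The $j$th omitted level has
$i\ge2j-1$. So, uniformly in $k$, the new sum is at least
$$
KN+N\int_u^1\frac K{v^2}\,dv-O(1)\ =\ \frac{KN}u-O(1)\,.
$$
There are $Nu+1$ levels left, so every sub-ladder has $\Tr\ge2KN^2-O(N)$.
With Lemma~\ref{embedlemma}, this gives paths with
$S\ge K/\theta_1-O(1/N)=\kappa_1-O(1/N)$.

If every $t_i$ is multiplied by $\lambda\in[0,1]$, then the two minima over
sub-ladders vary continuously with $\lambda$, and both equal $4$ at
$\lambda=0$. So all values in $[1,\kappa_1)$ occur, which completes
Theorem~\ref{mainthm}(i).

For PT, take $t_i=i/3$. Windows $m$ steps apart have acceptance rate
$(1-m/3)_+^2\le4/(9m^2)$. By Cauchy--Schwarz, every sub-ladder has
$\Tr\ge9N^2/2$, while the full ladder has $\Tn=5N^2/2+O(N)$. This completes
Theorem~\ref{mainthm}(ii).

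\subsection{Powers of a Step Density}
\label{sec-powers}

Let $q=(7-\sqrt{37})/6<1/6$, which solves $3q^2-7q+1=0$. Divide $[0,1]$
into consecutive intervals $I_0,\ldots,I_J$, where $|I_j|=(1-q)q^j$ for
$j<J$ and $|I_J|=q^J$. Let $\pi$ be proportional to $\exp(-L^{J-j})$ on
$I_j$ for $j<J$, and to $1$ on $I_J$. We shall let $L\to\infty$, and then
$J\to\infty$.

For $0\le j<J$ and $q\le t\le1$, let $\nu_{j,t}$ spread mass $1-t$
uniformly over $I_j$, and mass $t$ uniformly over
$I_{j+1}\cup\cdots\cup I_J$. For $m\ge1$,
\begin{equation}\label{overlap}
a\ :=\ \acc_{\rm ST}(\nu_{j,t},\nu_{j+m,s})
\ =\ tq^m+\min\{tq^{m-1}(1-q),\ 1-s\}\,.
\end{equation}
Thus $a\le tq^{m-1}$ and $a\le tq^m+1-s$. Multiplying the first bound by
$q^{1-m}-q$ and adding the second gives $(q^{1-m}+1-q)\,a\le1+t-s$.
Moreover $q^{1-m}+1-q\ge(2-q)m^2$. This is an equality for $m=1,2$, and
follows from $6^{m-1}\ge2m^2$ for $m\ge3$. Hence
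\begin{equation}\label{tele}
(2-q)\,m^2a\ \le\ 1+t-s\,,
\end{equation}
which is trivially true for $m=0$ too. Consider a list of $N+1$ of the
$\nu_{j,t}$, running from $\nu_{0,q}$ to $\nu_{J-1,1}$ with $j$
non-decreasing. Over its gaps, the values of $m$ sum to $J-1$, and the
right sides of \eqref{tele} sum to at most $N$. By Cauchy--Schwarz,
$N\sum1/a_i\ge(2-q)(J-1)^2$. So the list has $\Tr\ge2(2-q)(J-1)^2$.

On the other hand, let $t=1/(2-q)$, and take the two endpoints together
with $\nu_{0,t},\ldots,\nu_{J-1,t}$. By \eqref{overlap}, each interior gap
has acceptance rate $t$ and odds $1-q$. The two end gaps have fixed
positive acceptance rates. So this list has $\Tn=2(1-q)J^2+O(J)$.

It remains to let $L\to\infty$. We have $\pi_0=\nu_{0,q}$ and
$\pi_1\to\nu_{J-1,1}$ in total variation. For $q<t<1$, the distribution
$\nu_{j,t}$ is the limit of $\pi_\beta$ with $\beta=cL^{j-J}$, for a
suitable $c>0$. Hence $\limsup\Tn^*\le2(1-q)J^2+O(J)$. Also $\Tr^*$ stays
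bounded, so the optimal reversible ladders have bounded size.

For any sequence of values $\beta=\beta(L)$, we can pass to a subsequence
on which all the numbers $\exp(-\beta L^{J-j})$ converge. Their limits are
non-decreasing in $j$, and at most one lies in $(0,1)$. So $\pi_\beta$
converges to some $\nu_{j,t}$. Here $j$ is the first index with a positive
limit (or $J-1$ if there is none), which is non-decreasing in $\beta$.
Thus the optimal reversible ladders converge along subsequences to lists of
the above form, and $\liminf\Tr^*\ge2(2-q)(J-1)^2$. Since
$(2-q)/(1-q)=(7+\sqrt{37})/6$, Theorem~\ref{mainthm}(iii) follows.

\subsection{Imperfect Local Mixing}

Finally, we show that our one remaining assumption is needed.

\begin{proposition}
If local updates mix only within modes, except at the first level, then
the speed-up of ST is unbounded over paths.
\end{proposition}

\begin{proof}
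Let the mode $z=(j_1,j_2)$ be uniform over $1\le j_1<j_2\le J$. For
$t\in[0,J]$, let $\pi_t$ be the law of $(z,x_1,x_2)$ where, given $z$, the
$x_k$ are independent Bernoulli variables with means
$\min\{1,(t-j_k+1)_+\}$. Local updates redraw $(x_1,x_2)$ given $z$, and at
$t=0$ they redraw $z$ too. Excursions from the first level are then i.i.d.,
and given $z$ they follow the chains of Section~\ref{sec-chain}. The
round-trip time is the mean excursion length divided by the probability
that an excursion reaches the last level.

On the ladder $0,\frac12,1,\ldots,J$, every mode has four gaps with
acceptance rate $1/2$, and all others have rate $1$. So $\Tn=10(2J+1)$.

Now take any ladder with $N$ gaps. Given $z$, the last level can be reached
if and only if the ladder meets both intervals $(j_k-1,j_k)$. This has
probability $w\le(N/J)^2$, and we may assume that $w>0$. For such $z$, a
reversible excursion has mean length $N+1$, and succeeds with probability
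at most $1/(2N)$. Hence
$$
\Tr\ \ge\ \frac{\max\{1,wN\}}{w/(2N)}\ \ge\ 2\max\{J^2/N,\ N^2\}
\ \ge\ 2J^{4/3}\,,
$$
and $S\to\infty$ as $J\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thinthm}}
\label{sec-proof}

We fix $p$, drop it from the notation, and write
$$
K=1+\theta=\kappa\theta<2\,,\qquad \xi(u)=h(1+K/u^2)\,.
$$
Thus $\xi$ is decreasing, and $2\int_{1/2}^1\xi(u)\,du=\theta$.

The idea is to pair up the gaps, and to merge the pairs one at a time,
cheapest first. If none of the resulting ladders suits the reversible
chain, then the odds must be large. But if the odds are large, then the
original ladder suits it already.

\begin{lemma}\label{mergelemma}
Under \eqref{triangle}, merging two adjacent gaps whose odds have mean $x$
increases the sum of the odds by at most $H(x)$.
\end{lemma}

\begin{proof}
We may assume that $x<1$. Let the gaps have rates $a,b$ and odds $e,e'$, so
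that $(a+b-1)/(ab)=1-ee'\ge1-x^2$. By \eqref{triangle}, the reciprocal of
the merged acceptance rate is at most
$$
\frac{(1+e)(1+e')}{(1-ee')^p}\ \le\ \frac{(1+x)^2}{(1-x^2)^p}
\ =\ 1+2x+H(x)\,.
$$
So the merged odds are at most $e+e'+H(x)$.
\end{proof}

The next lemma is a form of the classical weak majorisation inequality
(see \cite{MOA}).

\begin{lemma}\label{majlemma}
Let $0\le x_1\le\cdots\le x_P$, and let $y_1,\ldots,y_P\in(0,\infty)$. If
$\sum_{j\le k}H(x_j)\ge\sum_{j\le k}y_j$ for all $k\le P$, then
$\sum_j x_j\ge\sum_j h(y_j)$.
\end{lemma}

\begin{proof}
Terms with $x_j\ge1$ come last and satisfy $x_j>h(y_j)$, so we may discard
them. Also $x_1>0$. The numbers $c_j=1/H'(x_j)$ are positive and
non-increasing, and concavity of $h$ gives
$h(y_j)\le x_j+c_j(y_j-H(x_j))$. Summation by parts shows that
$\sum_j c_j(y_j-H(x_j))\le0$.
\end{proof}

\begin{lemma}\label{hlemma}
We have:
\hfil\break (i) \ $h(m^2y)\ge m\,h(y)$ for $0\le m\le1$ and $y\ge0$.
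\hfil\break (ii) \ $\theta_1\ge2/3$ and $\theta_2\ge1/2$.
\hfil\break (iii) \ $\xi(u)-\theta/2\le1/2$ for $1/2\le u\le1$.
\hfil\break (iv) \ $\xi(u)-\theta/2\le h(\theta)/u$ for $1/2\le u\le1$.
\end{lemma}

\begin{proof}
(i) \ The power series of $H$ starts at $x^2$ and has non-negative
coefficients, so $H(mx)\le m^2H(x)$.

(ii) \ Since $\theta\ge\xi(1)$, we have $H(\theta)\ge2+\theta$. For $p=1$,
this says that $(3\theta-2)(\theta+1)\ge0$. For $p=2$, use $H(1/2)=2$.

(iii) \ We need $\xi(1/2)\le K/2$, that is, $H(K/2)\ge1+4K$. For $p=1$,
this says that $5K^2-7K-2\ge0$, which holds because $K\ge5/3$. For $p=2$,
we have $H(K/2)\ge H(3/4)=13.5>1+4K$.

(iv) \ Let $(A,c)=(0.4,\,0.7)$ if $p=1$, and $(A,c)=(0.31,\,0.56)$ if
$p=2$. Direct evaluation gives
$$
\begin{array}{llll}
p=1:\ & H(A)<0.54,\ & H(c)>3.2,\ & H'(c)>20;\\
p=2:\ & H(A)<0.49,\ & H(c)>3.04,\ & H'(c)>21.
\end{array}
$$
So in both cases $H(c)>3$ and $A\,H'(c)>6$. By (ii), also $A\le h(\theta)$
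and $c\le\theta/2+A$. For $v=1/u\in[1,2]$, convexity now gives
$$
H\big(\theta/2+h(\theta)v\big)\ \ge\ H\big(c+A(v-1)\big)
\ \ge\ 3+6(v-1)\ \ge\ 1+2v^2\ \ge\ 1+Kv^2.
$$
Applying $h$ gives the claim.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thinthm}]
Passing to a sub-ladder if necessary, we may assume that no sub-ladder has
a smaller value of $\Tn$ than the full ladder. Let $n=N+1$ and
$W=1+\sum e_i$, so that \eqref{times} reads
\begin{equation}\label{nW}
\Tn=2nW\,,\qquad \Tr=2n(n+W-2)\,.
\end{equation}
Let $\delta=1/n$, and define $m>0$ by $\delta W=\theta m^2$. Suppose, for a
contradiction, that every sub-ladder has $\Tr\ge2\kappa nW$.

Form $P=\lfloor N/2\rfloor$ disjoint pairs of adjacent gaps, and number
them so that their mean odds satisfy $x_1\le\cdots\le x_P$. For
$0\le k\le P$, merge the first $k$ pairs. The resulting sub-ladder has $nu$
levels, where $u=1-k\delta$. By Lemma~\ref{mergelemma}, its value of $W$
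satisfies
\begin{equation}\label{Wk}
W_k\ \le\ W+\sum_{j\le k}H(x_j)\,.
\end{equation}
By \eqref{nW}, our two assumptions say that $nu\,W_k\ge nW$ and
$nu\,(nu+W_k-2)\ge\kappa nW$. Dividing by $n^2u$, and using
$\kappa\theta=1+\theta$, we can combine these as
\begin{equation}\label{rho}
\delta W_k\ \ge\ \rho(u)\ :=\ \frac{\theta m^2}u
+\Big(\frac{m^2}u-u+2\delta\Big)_+ .
\end{equation}

The expression in brackets is decreasing in $u>0$. It is at most $0$ at
$u=1$, by the case $k=0$ of \eqref{rho}. At $u=m+\delta$ it equals
$\delta^2/(m+\delta)>0$. So it vanishes at a point $u_0$ with
\begin{equation}\label{u0}
m+\delta\ <\ u_0\ \le\ 1\,.
\end{equation}
In particular $m<1$, and $\rho(1)=\delta W$. Also
$$
y(u)\ :=\ -\rho'(u)\ =\
\begin{cases}
1+Km^2/u^2, & u<u_0,\\
\theta m^2/u^2, & u>u_0.
\end{cases}
$$

Let $y_j$ be the average of $y$ over $[1-j\delta,\,1-(j-1)\delta]$. By
\eqref{Wk} and \eqref{rho}, for every $k\le P$,
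$$
\delta\sum_{j\le k}H(x_j)\ \ge\ \rho(1-k\delta)-\rho(1)
\ =\ \delta\sum_{j\le k}y_j\,.
$$
Lemma~\ref{majlemma} and Jensen's inequality then give
$\delta\sum x_j\ge\int_{1-P\delta}^1h(y(u))\,du$. Now $W\ge1+2\sum x_j$.
Also $1-P\delta\le\frac12+\delta$, because $P\ge(n-2)/2$. Therefore
\begin{equation}\label{main}
\theta m^2\ \ge\ \delta+2\int_{1/2+\delta}^1h(y(u))\,du\,.
\end{equation}

We bound the right side from below using Lemma~\ref{hlemma}. Let
$1/2\le u\le1$. If $u<u_0$, then part (i) gives
$$
h(y(u))\ \ge\ h\big(m^2(1+K/u^2)\big)\ \ge\ m\,\xi(u)\,.
$$
If $u>u_0$, then $m/u<1$, so parts (i) and (iv) give
$$
h(y(u))\ \ge\ (m/u)\,h(\theta)\ \ge\ m\,\big(\xi(u)-\theta/2\big)\,.
$$
Finally, part (iii) gives
$\delta\ge2m\int_{1/2}^{1/2+\delta}(\xi(u)-\theta/2)\,du$. Substituting
these three bounds into \eqref{main},
$$
\theta m^2\ \ge\ 2m\int_{1/2}^1\xi(u)\,du-m\theta\delta-m\theta(1-u_0)
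\ =\ m\theta\,(u_0-\delta)\,.
$$
So $m\ge u_0-\delta$. This contradicts \eqref{u0}, and the theorem follows.
\end{proof}

\end{document}
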